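# Large Deviations for Regret Minimizing Stochastic Approximation Algorithms with Discontinuous Decision Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized regret matching and fictitious play choose actions by rules that jump when regrets vanish or tie, so their mean dynamics are differential inclusions. We prove a sample path large deviations principle for constant step size algorithms of this kind. The noise is a finite state-dependent Markov chain whose kernel may be discontinuous across any number of intersecting hyperplanes. No density, lattice structure or stability condition is assumed. For a fixed initial point off these hyperplanes, the principle holds outside a countable set of step sizes, and this exception cannot be removed. We deduce the exponents of the escape probability and the mean exit time. The usual method of freezing the coefficients gives a wrong answer here, because the rate function can depend on terms of arbitrarily high order in the step size.

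## I. Introduction

We study rare events in regret-based learning. Agents $k=1,\dots,\bar K$ repeatedly play a finite game with payoffs $U^k$, which may be split into local and global parts along a communication graph as in [16], [17]. Let $a_n$ be the action profile in period $n$, and let $e_a$ be the unit mass at $a$. With adaptation rate $\varepsilon$, the weighted empirical distribution of play satisfies $z_{n+1}=z_n+\varepsilon(e_{a_{n+1}}-z_n)$. The regrets are linear functions of $z_n$:
$$R^k_{ij}(z)=\sum_{a:\,a^k=i}z(a)\,[U^k(j,a^{-k})-U^k(a)],\qquad R^k_j=\sum_iR^k_{ij}.$$
Each agent explores uniformly with a fixed positive probability and otherwise follows a decision rule. Three standard rules are:

1. *Regret matching with inertia* [12], [16]: switch from the last action $i$ to $j$ with probability equal to a small multiple of $(R^k_{ij})^+$.
2. *Normalized regret matching* [12]: play $j$ with probability $(R^k_j)^+/\sum_i(R^k_i)^+$, using a fixed default if no regret is positive.
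3. *Fictitious play*: play a maximizer of $R^k_j$, using a fixed rule for ties.

Qian and Krishnamurthy [17] proposed judging such an algorithm by its probability of escaping from a neighborhood of its stable point. They analyzed the first rule when the mean dynamics is a differential equation, and left differential inclusions open.

Inclusions arise in two ways. In [16], [17] they come from opponents whose strategies are unknown. They also come from discontinuous rules, even when every strategy is known [2]. This paper treats the second source. The last two rules jump where regrets vanish or tie. Mixed equilibria lie at such points, and several discontinuity surfaces typically meet there.

We work with the general algorithm
$$X_{n+1}=X_n+\varepsilon\,(U(\Phi_{n+1})-X_n),\qquad \mathbb P(\Phi_{n+1}=j\mid\text{past})=\rho_{X_n}(\Phi_n,j).\tag{1}$$
Here $X_n\in\mathbb R^d$, the noise $\Phi_n$ takes values in a finite set $\mathcal M$, and $x\mapsto\rho_x$ may be discontinuous. In a game, $X_n=z_n$ and $\Phi_n=a_n$. Exogenous Markov opponents can be included in $\Phi_n$.

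**Context.** Large deviations for stochastic approximation were developed by Kushner [15] and by Dupuis and Kushner [10]. For state-dependent noise, Dupuis [5] works from an assumed limiting Hamiltonian, while [13] and [17] require the kernel to be continuous in $x$.

For processes with discontinuous statistics, Dupuis, Ellis and Weiss [9] proved a general upper bound, which need not be sharp. Full principles are known for one hyperplane [1], [6], [8, Chapter 7]. With intersecting discontinuities, the closest results are those of Dupuis and Ellis [7] and Ignatiouk-Robert [14] for queueing processes on a lattice. They rely on translation invariance along each face and on a communication condition between lattice points. Our face-by-face description of the rate function is modeled on theirs.

Algorithm (1) has neither property, and its noise has no density. Moreover, the random walk obtained by freezing the term $-X_n$ is not a valid local model. That walk can return exactly to a hyperplane. The algorithm then misses the hyperplane by a power of $\varepsilon$, and the side on which it lands changes the next transition by an amount of order one. Proposition 8 shows that arbitrarily high powers affect the exponent.

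We therefore record the whole expansion of the distance to each hyperplane, and express the local cost through ergodic measures on the space of such expansions. The main step shows that each of these measures, although obtained along one sequence of step sizes, can be reproduced at *every* small step size.

Section II states the assumptions and results. Sections III and IV prove the upper and lower bounds. The Appendix contains the remaining proofs.

## II. Preliminaries and main results

Put $\lambda=1-\varepsilon$. Let $X^\varepsilon$ be the piecewise linear path with $X^\varepsilon(n\varepsilon)=X_n$. We write $\|\cdot\|$ for the Euclidean norm and for the uniform norm on paths. The constant $C$ may change from line to line.

**(A1)** There are $\kappa>0$ and a strongly connected directed graph $\mathcal E$ on $\mathcal M$ such that, for all $x$, $\rho_x(i,j)\ge\kappa$ if $(i,j)\in\mathcal E$ and $\rho_x(i,j)=0$ otherwise.

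**(A2)** For every $\eta>0$ there are finitely many hyperplanes such that each $\rho_x(i,j)$ varies by at most $\eta$ on each component of their complement, intersected with $\operatorname{conv}U(\mathcal M)$.

Put $K_0=\log(1/\kappa)$. A walk $w=(j_0,\dots,j_n)$ in $\mathcal E$ carries $x$ to $\lambda^nx+\varepsilon e(w)$, where
$$e(w)=\sum_{m=1}^n\lambda^{n-m}U(j_m).$$
Such points, including $x$, are called *reachable* from $x$. Let $D$ be the convex hull of the averages of $U$ over the cycles of $\mathcal E$. Initial points will lie in $\operatorname{int}D$. Removing cycles from a walk shows that
$$\operatorname{dist}\Big(\sum_{m=1}^nU(j_m),\,nD\Big)\le C.\tag{2}$$
A path $\varphi$ is *admissible* if it is absolutely continuous, $\varphi(0)\in\operatorname{int}D$, and $\varphi+\dot\varphi\in D$ a.e. Such a path stays in $\operatorname{int}D$.

Fix a state $o$, and call a closed walk at $o$ a *loop*. Every cycle average is a limit of loop averages, and repeating loops equalizes their lengths. Hence for each compact $Q\subset\operatorname{int}D$ there are $c>0$ and finitely many loops of a common length $p$ whose averages $\bar u$ satisfy
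$$\max_{\bar u}\,\langle\bar u-z,v\rangle\ge c\|v\|\qquad(z\in Q,\ v\in\mathbb R^d).\tag{3}$$

**Definition 1.** For $x\in\operatorname{int}D$, the pair $(\varepsilon,x)$ is *regular* if $\rho$ is continuous at every point reachable from $x$.

**Remark 2.** By (A2), the discontinuities lie in countably many hyperplanes $\{\ell=0\}$. Thus, for each $\varepsilon$, almost every $x$ is regular. If $x$ lies on none of these hyperplanes, then $(\varepsilon,x)$ is regular for all but countably many $\varepsilon$. Indeed, the value of $\ell$ at the end of a given walk is a polynomial in $\varepsilon$ with constant term $\ell(x)\ne0$. For a continuous kernel every pair is regular.

The assumptions hold in every finite game and for every assignment of the three rules to the agents. Exploration makes $\mathcal E$ complete, so $D$ is the simplex, viewed in its affine hull. Continuous rules satisfy (A2) by taking a fine grid. For fictitious play use the hyperplanes $R_i^k=R_j^k$. For normalized regret matching use
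$$R^k_j=\frac mq\sum_{i\in S}R^k_i$$
for all $j$, all sets $S$ and $0\le m\le q$, omitting equations that do not define hyperplanes. On each resulting component the probabilities vary by at most $1/q$. Products of kernels preserve (A2).

We next define the local rate function for piecewise constant kernels.

**Construction 3.** Let $\mathcal W$ be a finite set of nonconstant affine functions, called *walls*. The *face* $F(x)$ consists of the points at which every wall has the same sign ($+$, $0$ or $-$) as at $x$. Open faces are *chambers*. A *step kernel* satisfies (A1) and is constant on each chamber. Call $(\varepsilon,x)$ *generic* if no wall vanishes at a point reachable from $x$. For each $\varepsilon$, generic points are dense, and steps of (1) preserve genericity.

Let $F$ be a face meeting $\operatorname{int}D$. Let $\mathcal W_F$ be the set of walls vanishing on $F$, and put $r_F(x)=\max_{\ell\in\mathcal W_F}|\ell(x)|$, with $\max\emptyset=0$. Let $\rho^F_x$ be the kernel of the chamber in which the walls of $\mathcal W_F$ have their signs at $x$ and the other walls have their signs on $F$. Write $\mathbb P^F_{x,i}$ for the law of (1) with this kernel, started at $(x,i)$.

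Let $B_{s,\theta}$ be the event that $r_F(X_n)>s\varepsilon$ for at most $\theta b$ of the times $0\le n<b$. With the supremum taken over $i\in\mathcal M$ and generic $x$, set
$$H_F^{s,\theta}(\alpha)=\limsup_{b\to\infty}\limsup_{\varepsilon\to0}\frac1b\log\sup_{x,i}\mathbb E^F_{x,i}\Big[e^{\sum_{n=1}^b\langle\alpha,U(\Phi_n)\rangle};B_{s,\theta}\Big],$$
$$H_F=\sup_sH_F^{s,0},\qquad \Lambda_F(u)=\sup_\alpha\{\langle\alpha,u\rangle-H_F(\alpha)\}.$$
For $x\in\operatorname{int}D$, let $F_x(y)$ be the face containing $x+ty$ for all small $t>0$. Define
$$L(x,\beta)=\lim_{\theta\downarrow0}\ \inf_y\int_0^1\Lambda_{F_x(y(t))}(x+\dot y(t))\,dt.\tag{4}$$
The infimum is over piecewise linear $y$ with $y(0)=0$, $x+\dot y\in D$ and $\|y(1)-\beta\|\le\theta$.

Thus $\Lambda_F$ is the cost of moving within $O(\varepsilon)$ of $F$. Formula (4) also allows small excursions through the adjacent faces.

**Proposition 4.** *The function $H_F$ is convex and Lipschitz. The function $\Lambda_F$ takes values in $[0,K_0]$ on $D\cap\operatorname{aff}F$ and is infinite elsewhere. For $0\le\theta<1$,*
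$$H_F^{s,\theta}(\alpha)\le H_F(\alpha)+C\theta(1+\|\alpha\|),\tag{5}$$
*where $C$ does not depend on $s$, $\theta$ or $\alpha$.*

An admissible path $\psi$ is *elementary* if its control $u=\psi+\dot\psi$ is piecewise constant. Such a path moves along straight segments. Apart from finitely many times, its domain splits into finitely many intervals on each of which $u$ is constant and $\psi$ stays in one face $F$. On such an interval $u\in\operatorname{aff}F$. Therefore
$$J(\psi)=\int\Lambda_{F(\psi)}(\psi+\dot\psi)\,dt$$
has an integrand with values in $[0,K_0]$. For admissible $\varphi$ put $I(\varphi)=\int L(\varphi,\dot\varphi)\,dt$.

**Proposition 5.** *For a step kernel, $L$ is Borel measurable. It is at most $K_0$ if $x+\beta\in D$ and is infinite otherwise. For admissible $\varphi$ on $[0,T]$,*
$$I(\varphi)=\lim_{\delta\downarrow0}\inf\{J(\psi):\psi\text{ elementary},\ \|\psi-\varphi\|<\delta\}.\tag{6}$$

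**Main Result.** The following theorem covers all kernels satisfying our assumptions.

**Theorem 6.** *Assume (A1) and (A2). There is a Borel function $L:\operatorname{int}D\times\mathbb R^d\to[0,\infty]$ with the following property. Let $T>0$, and let $(\varepsilon,x^\varepsilon)$ be any sequence of regular pairs with $\varepsilon\to0$ and $x^\varepsilon\to x\in\operatorname{int}D$. Start (1) at $x^\varepsilon$ with any initial noise states. Then $X^\varepsilon$ satisfies the large deviations principle in $C([0,T];\mathbb R^d)$ with speed $\varepsilon^{-1}$ and good rate function*
$$I_x(\varphi)=\begin{cases}\displaystyle\int_0^TL(\varphi,\dot\varphi)\,dt,&\varphi\text{ admissible and }\varphi(0)=x,\\ +\infty,&\text{otherwise.}\end{cases}$$
*For a step kernel, $L$ is given by (4). In general $L=\limsup_mL^{1/m}$, where $L^\eta$ is (4) for a step approximation of $\rho$ with accuracy $\eta$.*

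**Remark 7.** The rate function does not depend on how exact ties are broken. The contraction principle transfers the theorem to the regrets.

If $F$ is a chamber, $H_F$ is the logarithm of a Perron root. For $x\in F$, (4) then reduces to the classical formula [4, Section 3.1]
$$L(x,\beta)=\min\Big\{R(\gamma\,\|\,\mu\otimes\rho_x):[\gamma]_1=[\gamma]_2=\mu,\ \int U\,d\mu=x+\beta\Big\},$$
where $R$ is relative entropy and $[\gamma]_1,[\gamma]_2$ are the marginals. The formula printed in [17] has a further algebraic constraint on $\mu$. That constraint must be omitted, since it would leave only one velocity with finite cost.

The next proposition shows that regularity cannot be dropped, and that no expansion of the update to a fixed order determines the rate function.

**Proposition 8.**

*(a) There are a step kernel and a point $x\in\operatorname{int}D$ off the walls for which no large deviations principle with speed $\varepsilon^{-1}$ holds as $\varepsilon\to0$ through all values.*

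*(b) For every $k\ge1$ there is an algorithm (1), with $d=1$ and a step kernel having one wall at $0$, for which the constant path $0$ on $[0,T]$ costs at most $T$. Nevertheless,*
$$\lim_{\delta\downarrow0}\limsup_{\varepsilon\to0}\varepsilon\log\mathbb P(\|X^\varepsilon\|<\delta)\le-2T$$
*for the frozen recursion $X_{n+1}=X_n+\varepsilon U(\Phi_{n+1})$. The same bound holds for (1) after one value of $U$ is changed by $O(\varepsilon^k)$. Both bounds hold for all initial conditions.*

### Example. Escape probabilities and mean exit times

Let $G$ be open with $G=\operatorname{int}\bar G$ and $\bar G\subset\operatorname{int}D$. Let $x\in G$ and $\tau^\varepsilon=\inf\{t:X^\varepsilon(t)\notin G\}$. Let $W(T)$ be the infimum of $I$ over admissible paths from $x$ to $G^c$ of duration at most $T$, and put $V=\inf_TW(T)$.

**Corollary 9.** *In the setting of Theorem 6, at every continuity point $T$ of the monotone function $W$,*
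$$\lim\varepsilon\log\mathbb P(\tau^\varepsilon\le T)=-W(T).$$
*Suppose also that every zero-cost path on $[0,\infty)$ that stays in $\bar G$ comes arbitrarily close to $x$. Then*
$$\lim\varepsilon\log\mathbb E\tau^\varepsilon=V.$$

The point $x$ may be a stable point or a point of an attracting cycle, and it may lie on any number of walls.

## III. Large deviations upper bound

Until the proof of Theorem 6 at the end of Section IV, $\rho$ is a step kernel and all initial points are generic.

**Proposition 10.** *If $\varphi$ is admissible on $[0,T]$, then, uniformly in the initial conditions,*
$$\lim_{\delta\downarrow0}\limsup_{\varepsilon\to0}\varepsilon\log\mathbb P(\|X^\varepsilon-\varphi\|<\delta)\le-I(\varphi).$$

We first obtain a variational formula for $H_F$. We then cut a trajectory into blocks, most of which follow a single face.

### A. A variational formula

**Construction 11.** Fix a face $F$ meeting $\operatorname{int}D$. For $\ell\in\mathcal W_F$ put $y_{\ell,n}=\ell(X_n)/\varepsilon$ and $g_\ell(j)=\ell(U(j))$. Since $\ell$ is affine,
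$$y_{\ell,n+1}=(1-\varepsilon)y_{\ell,n}+g_\ell(\Phi_{n+1}).\tag{7}$$
Let $\Gamma$ be the countable additive group generated by the numbers $g_\ell(j)$. For an infinite walk from a generic point, record at each time $n$:

- the state $\Phi_n$;
- the sign vector $\sigma_n=(\operatorname{sign}y_{\ell,n})_{\ell\in\mathcal W_F}$;
- the *marks* $(y_{\ell,n}-P(\varepsilon))/\varepsilon^k\in[-\infty,\infty]$, for all $\ell\in\mathcal W_F$, integers $k\ge0$ and polynomials $P$ with coefficients in $\Gamma$.

These records lie in a compact metrizable product space. Let $\Omega$ be the set of their limit points as $\varepsilon\to0$. It is compact and is mapped into itself by the time shift $\mathsf S$. On $\Omega$, write $\bar y_{\ell,n}$ for the mark with $P=0$ and $k=0$. Then $\bar y_{\ell,n+1}=\bar y_{\ell,n}+g_\ell(\Phi_{n+1})$.

Call an ergodic invariant probability $\nu$ on $\Omega$ *confined* if every $\bar y_{\ell,0}$ is finite almost surely. Let $h(\nu)$ be the entropy rate of $(\Phi_n)$, and let $\rho^\sigma$ be the value of $\rho^F$ for the sign vector $\sigma$. Set
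$$u(\nu)=\mathbb E_\nu U(\Phi_1),\qquad c(\nu)=-h(\nu)-\mathbb E_\nu\log\rho^{\sigma_0}(\Phi_0,\Phi_1).$$

**Lemma 12.** $H_F(\alpha)=\sup\{\langle\alpha,u(\nu)\rangle-c(\nu):\nu\text{ confined}\}$.

*Proof of Lemma 12 and Proposition 4.* Call the supremum $H^*(\alpha)$. Lemma 17 below, whose proof uses only Construction 11, gives $H_F\ge H^*$. To see this, take $n=b$ there and let $\varepsilon\to0$, $b\to\infty$ and $\theta\to0$ in turn.

Let $u\in\operatorname{int}D\cap\operatorname{aff}F$. By (3), we can choose successive loops that point against the current value of $\sum_{m\le n}(U(j_m)-u)$. This gives an infinite walk along which these sums are bounded. Start it from a generic point with $r_F\le\varepsilon$. By (7), there is $s$ such that, for each $b$ and all small $\varepsilon$, its first $b$ steps lie in $B_{s,0}$. They have probability at least $\kappa^b$. Hence
$$H_F(\alpha)\ge\langle\alpha,u\rangle-K_0.\tag{8}$$

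For the reverse inequality we follow Misiurewicz's proof of the variational principle [18, Chapter 9]. If $H_F^{s,\theta}(\alpha)>-\infty$, choose $b\to\infty$, $\varepsilon\to0$ and initial conditions along which it is attained. Let $Z_b$ be the corresponding expectation. Let $\pi_b$ be the probability on walks of length $b$ proportional to their contributions to $Z_b$. Extend each walk to an infinite one, and regard $\pi_b$ as a law on records. With $f=\langle\alpha,U(\Phi_1)\rangle+\log\rho^{\sigma_0}(\Phi_0,\Phi_1)$, we have
$$\frac1b\log Z_b=\frac1b\operatorname{Ent}(\pi_b)+\int f\,d\nu_b,\qquad \nu_b=\frac1b\sum_{n<b}\pi_b\circ\mathsf S^{-n}.$$
Along a subsequence, $\nu_b$ converges to an invariant measure $\bar\nu$ on $\Omega$. For fixed $m$, subadditivity and concavity of entropy give
$$\operatorname{Ent}(\pi_b)\le\frac bm\operatorname{Ent}_{\nu_b}(\Phi_1,\dots,\Phi_m)+2m\log|\mathcal M|.$$
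Since $f$ is continuous, it follows that $H_F^{s,\theta}(\alpha)\le h(\bar\nu)+\int f\,d\bar\nu$.

The closed set $\{\max_\ell|\bar y_{\ell,0}|\le s\}$ has $\bar\nu$-measure at least $1-\theta$. An ergodic measure that is not confined gives this set measure zero, because finiteness of $\bar y_{\ell,0}$ is an invariant event. Such components therefore have total weight $\theta'\le\theta$ in the ergodic decomposition of $\bar\nu$. Entropy rate integrates over that decomposition [18, Chapter 8]. Thus
$$H_F^{s,\theta}(\alpha)\le(1-\theta')H^*(\alpha)+\theta'C(1+\|\alpha\|).$$
Taking $\theta=0$ proves $H_F=H^*$. Together with (8), the same inequality proves (5).

The formula shows that $H_F$ is convex and Lipschitz, and that $\Lambda_F$ is the closed convex envelope of the points $(u(\nu),c(\nu))$. By (2), $u(\nu)\in D$. For confined $\nu$, stationarity gives $(\bar y_{\ell,n}-\bar y_{\ell,0})/n\to0$ in probability, so $u(\nu)\in\operatorname{aff}F$. Hence $\Lambda_F=\infty$ off $D\cap\operatorname{aff}F$. On that set, $\Lambda_F\le K_0$ by (8) and lower semicontinuity. Finally, $H_F(0)\le0$ gives $c(\nu)\ge0$ and $\Lambda_F\ge0$. ∎

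### B. Proof of the upper bound

We close gaps between pieces of paths by spending a little extra time. A similar device is used in [14].

**Lemma 13.** *Let $Q\subset\operatorname{int}D$ be compact and convex. There is a constant $C_1$ with the following properties.*

*(a) Any $x,x'\in Q$ are joined by an elementary path whose duration and cost are at most $C_1\|x-x'\|$.*

*(b) Let $\varphi$ be admissible on $[0,T]$. Let $\psi_1,\psi_2,\dots$ be finitely many elementary paths in $Q$, defined on successive nonoverlapping subintervals and within $\delta$ of $\varphi$. Let $\gamma$ be the uncovered time plus the sum of the distances from the end of each piece to the start of the next. Then some elementary $\psi$ on $[0,T]$ satisfies*
$$\|\psi-\varphi\|\le\delta+C_1\gamma,\qquad J(\psi)\le\sum_mJ(\psi_m)+C_1\gamma.$$

*Proof.* For (a), use the control $x'+a(x'-x)/\|x'-x\|$ with $a=\operatorname{dist}(Q,\partial D)$. The duration is $\log(1+\|x-x'\|/a)$, and the running cost is at most $K_0$.

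For (b), join the pieces by (a). Truncate the result at $T$, or extend it by a constant path. Each piece is displaced in time by $O(\gamma)$, the added time is $O(\gamma)$, and all speeds are bounded. ∎

*Proof of Proposition 10.* Let $Q\subset\operatorname{int}D$ be a compact convex neighborhood of the range of $\varphi$. Fix $A\ge C_1\vee1$ and a small $\theta>0$. The constants $C$ below do not depend on $A$ or $\theta$. By convex duality,
$$\Lambda_F^A(u):=\sup_{\|\alpha\|\le A}\{\langle\alpha,u\rangle-H_F(\alpha)\}=\min_{u'}\{\Lambda_F(u')+A\|u-u'\|\}.\tag{9}$$

Apply (5) and Chebyshev's inequality with $\alpha$ in a finite $\theta$-net of the ball of radius $A$. For each $s$, all sufficiently large $b$, and then all sufficiently small $\varepsilon$, we get
$$\mathbb P^F_{x,i}\Big(B_{s,\theta},\ \frac1b\sum_{n=1}^bU(\Phi_n)=u\Big)\le e^{-b(\Lambda_F^A(u)-C\theta A)}\tag{10}$$
for all $F,x,i,u$. There are at most $C(b+1)^{|\mathcal M|}$ possible pairs $(F,u)$. Fix $b=b(s)\ge s/\theta$ so large that (10) holds and this number is at most $e^{\theta b}-1$.

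*Step 1: choosing a scale.* Put $s_1=1$ and $s_{q+1}=C_2b(s_q)$, where $C_2$ is a large constant depending only on $U$ and $\mathcal W$. Let $N=\lfloor T/\varepsilon\rfloor$. Call a time $n<N$ *$q$-critical* if
$$s_q\varepsilon<|\ell(X_n)|\le s_{q+1}\varepsilon\quad\text{for some }\ell\in\mathcal W.$$
Each time is critical for at most $|\mathcal W|$ values of $q$. So every trajectory has an index $q\le|\mathcal W|/\theta^2+1$ with at most $\theta^2N$ critical times.

Consider a trajectory within $\delta$ of $\varphi$, and fix such a $q$. Write $s=s_q$ and $b=b(s)$. Cut time into blocks of length $b$, ignoring a final incomplete block. Label a block *bad* if it has more than $\theta b$ critical times. Bad blocks cover at most $\theta N$ steps.

*Step 2: assigning faces.* In any other block, let $n^*$ be the first noncritical time. For small $\varepsilon$, the walls with $|\ell(X_{n^*})|\le s\varepsilon$ have a common zero $x^*$ with $\|x^*-X_{n^*}\|\le Cs\varepsilon$. This holds because, for a family of affine functions without a common zero, the maximum of their absolute values is bounded away from zero. Put $F=F(x^*)$.

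The point $x^*$ and all iterates of the block lie within $C\varepsilon b$ of $X_{n^*}$. The remaining walls exceed $C_2\varepsilon b$ in absolute value at $X_{n^*}$, so they do not vanish on that ball. Hence $\rho=\rho^F$ throughout the block. The walls in $\mathcal W_F$ stay below $C_2\varepsilon b$ in absolute value, so they are at most $s\varepsilon$ at every noncritical time. Thus the block satisfies $B_{s,\theta}$. Label it $(F,u)$, where $u$ is its average of $U$.

By the Markov property and (10), a given index $q$ and sequence of labels have probability at most
$$\exp\Big(-\sum b\,\Lambda_F^A(u)+C\theta AN\Big),\tag{11}$$
where the sum is over the blocks that are not bad. For each $q$ there are at most $e^{\theta N}$ sequences of labels. Any block that occurs has conditional probability at least $\kappa^b$, so (10) also gives $\Lambda_F^A(u)\le K_0+C\theta A$.

*Step 3: building a path.* For a block labeled $(F,u)$, let $u'$ attain the minimum in (9). Then $u'\in D\cap\operatorname{aff}F$ and $\|u-u'\|\le K_0/A+C\theta$. Run the control $u'$ from $x^*$ for time $\varepsilon b$. This piece stays in $F$ and costs $\varepsilon b\Lambda_F(u')$.

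The time $n^*$ is within $\theta b$ steps of the start of the block, and $s\le\theta b$. So the piece starts within $C\theta\varepsilon b$ of the start of the block. For small $\varepsilon$, it ends within $\varepsilon b(C\theta+\|u-u'\|)$ of the end of the block. Lemma 13(b) applies with $\gamma\le C\theta+\sum\varepsilon b\|u-u'\|$. Since $A\ge C_1$, it gives an elementary path with
$$\|\psi-\varphi\|\le2\delta+C(\theta+1/A),\qquad J(\psi)\le\sum\varepsilon b\,\Lambda_F^A(u)+C\theta.$$

Let $a<I(\varphi)$. By (6), $J(\psi)>a$ once $A$ is large and $\delta,\theta$ are small. Summing (11) over indices and labels gives
$$\limsup_{\varepsilon\to0}\varepsilon\log\mathbb P(\|X^\varepsilon-\varphi\|<\delta)\le-a+C\theta A.$$
Let $\theta\to0$, then $\delta\to0$, and finally $a\uparrow I(\varphi)$. ∎

## IV. Large deviations lower bound

**Definition 14.** An admissible path $\varphi$ is *attainable at cost $a$* if for each $\delta>0$ there is $\delta'>0$ such that
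$$\liminf_{\varepsilon\to0}\varepsilon\log\inf_{x,i}\mathbb P_{x,i}(\|X^\varepsilon-\varphi\|<\delta)\ge-a-\delta.$$
The infimum is over $i\in\mathcal M$ and generic $x$ within $\delta'$ of $\varphi(0)$.

**Proposition 15.** *Every admissible $\varphi$ is attainable at cost $I(\varphi)$.*

The proof alternates two phases. The first takes $O(\varepsilon^{-0.6})$ steps and places the iterate with accuracy equal to any prescribed power of $\varepsilon$. The second reproduces a confined measure for $\varepsilon^{-0.7}$ steps. The first phase is therefore negligible in both time and cost. It is provided by the following lemma, proved in the Appendix.

**Lemma 16.** *Let $Q\subset\operatorname{int}D$ be compact and let $\bar k\ge1$ be an integer. There is $C$ such that the following holds for all small $\varepsilon$. For any $x,x'\in Q$ and $i,i'\in\mathcal M$, some walk from $i$ to $i'$ of length at most*
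$$C\big(\|x-x'\|/\varepsilon+\varepsilon^{-0.6}\big)$$
*carries $x$ to within $\varepsilon^{\bar k}$ of $x'$.*

### A. Construction of near optimal walks

**Lemma 17.** *Let $\nu$ be confined for $F$, and let $\theta>0$. There are a state $i$, constants $s,\bar k$ and a bounded function $Y(\varepsilon)\in\mathbb R^d$ such that the following holds for all small $\varepsilon$. If $x$ is generic and within $\varepsilon^{\bar k}$ of $\operatorname{aff}F+\varepsilon Y(\varepsilon)$, and $n\le\varepsilon^{-0.7}$, then the event*
$$r_F(X_m)\le s\varepsilon,\qquad\Big\|\sum_{l=1}^m(U(\Phi_l)-u(\nu))\Big\|\le\theta m+s\qquad\text{for all }m\le n\tag{12}$$
*has $\mathbb P^F_{x,i}$-probability at least $e^{-n(c(\nu)+\theta)-s}$.*

*Proof.* It suffices to take $\theta<1$ and prove the statement with $C\theta$ in place of $\theta$, where $C$ depends only on $U$ and $\kappa$.

*Step 1: finitely many coefficients determine most signs.* Fix $\ell\in\mathcal W_F$ and drop it from the notation. For $k\ge1$, say that $\omega\in\Omega$ has *depth at least $k$* at time $n$ if the mark $(y_n-P_n)/\varepsilon^{k-1}$ is zero for some polynomial $P_n$ of degree less than $k$ with coefficients in $\Gamma$. This polynomial is unique. Depth at least $0$ always holds, with $P_n=0$.

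Given depth at least $k$, let the *remainder* $R_n\in[-\infty,\infty]$ be the mark $(y_n-P_n)/\varepsilon^k$. The depth is at least $k+1$ exactly when $R_n\in\Gamma$.

By (7), depth at least $k$ persists at the next time, and
$$(1-\varepsilon)P_n+g(\Phi_{n+1})=P_{n+1}+d_n\varepsilon^k,\qquad R_{n+1}=R_n+d_n.\tag{13}$$
The first equation is a polynomial identity that defines $P_{n+1}$ and $d_n$. By stationarity and ergodicity, the depth is almost surely a constant in $\{0,1,\dots,\infty\}$. If $P_n\ne0$, the sign of the wall is that of the lowest nonzero coefficient of $P_n$. If $P_n=0$ and $R_n\ne0$, it is the sign of $R_n$.

Call the wall *idle* if $g(\Phi_1)=0$ almost surely. Its sign is then almost surely constant. For each other wall we choose an order $k_\ell$ as follows.

- If the depth is finite, let $k_\ell$ be the depth. Then $R_0\notin\Gamma$, so $R_0\ne0$.
- If the depth is infinite, the polynomials are truncations of formal power series $P_n^\infty$ satisfying (7). Suppose $P_0^\infty=0$ with positive probability. Then almost surely $P_n^\infty=0$ infinitely often. Between two such times all values of $g$ vanish, since the powers of $1-\varepsilon$ are linearly independent. The wall would then be idle. Hence $P_0^\infty\neq0$ almost surely, and we choose $k_\ell$ so that $\nu(P_0=0)<\theta/(2|\mathcal W|)$.

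From now on, $P_{\ell,n}$ and $R_{\ell,n}$ refer to the order $k_\ell$. Choose $\eta>0$ so small that the event
$$\{P_{\ell,n}=0\text{ and }|R_{\ell,n}|\le3\eta\text{ for some non-idle }\ell\}$$
has probability less than $\theta$. When this event occurs, call time $n$ *ambiguous*.

By (13), each remainder is almost surely finite, almost surely $+\infty$, or almost surely $-\infty$. In the last two cases $k_\ell\ge1$, because $\nu$ is confined. Let $\mathbf R_n$ be the vector of finite remainders of the non-idle walls, with the maximum norm $|\cdot|$. Let $\xi_n=(\Phi_n,(P_{\ell,n})_\ell)$, where $\ell$ ranges over the non-idle walls.

The variable $\xi_n$ takes countably many values. We can therefore choose a value $\xi^*=(i,P^*)$ and a ball of diameter $\eta$ such that the event $E$ that $\xi_0=\xi^*$ and $\mathbf R_0$ lies in this ball has positive probability. Pick $\omega^*\in E$ with all the almost sure properties above. Denote its remainders at time $0$ by $R_\ell^*$, and the vector of the finite ones by $\mathbf R^*$.

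*Step 2: words that can be concatenated.* A *return word* is a walk $w$ such that, with positive $\nu$-probability, $\xi_0=\xi^*$, the noise follows $w$, and $\xi$ equals $\xi^*$ at its end. By (13), $w$ shifts $\mathbf R$ by a vector $v(w)$ that depends only on $w$.

Let $\mathcal V$ be the closed additive semigroup generated by $0$ and these shifts. By Poincaré recurrence, $(\xi_n,\mathbf R_n)$ almost surely returns arbitrarily close to its initial value, with exact equality of $\xi$. So each $-v(w)$ is a limit of shifts of return words, and $\mathcal V$ is a group. Fix finitely many concatenations of return words whose shifts are $\eta$-dense in $\{v\in\mathcal V:|v|\le2\eta\}$. Call them *corrections*.

Ergodicity gives $\limsup_b\nu(E\cap\mathsf S^{-b}E)\ge\nu(E)^2$. Apply the ergodic theorem and the Shannon–McMillan–Breiman theorem. For arbitrarily large $b$, we obtain a set $\mathcal T$ of at least $e^{b(h(\nu)-\theta)}$ return words of length $b$ with the following property. Each $w\in\mathcal T$ begins some $\omega^w\in E\cap\mathsf S^{-b}E$ that has the almost sure properties of Step 1, has at most $\theta b$ ambiguous times before $b$, and satisfies
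$$\Big\|\sum_{n=1}^b(U(\Phi_n)-u(\nu))\Big\|\le\theta b,\qquad\sum_{n<b}\log\rho^{\sigma_n}(\Phi_n,\Phi_{n+1})\ge-b\,(c(\nu)+h(\nu)+\theta).\tag{14}$$
Fix such a $b$, so large that every correction has length at most $\theta b$.

A *program* is a walk $w_1c_1w_2c_2\cdots$ in which the words $w_m\in\mathcal T$ are arbitrary. Each correction $c_m$ is chosen, as a function of $w_1,\dots,w_m$, to bring the cumulative shift within $\eta$ of zero. This is possible by induction, since $|v(w_m)|\le\eta$ and $\mathcal V$ is a group.

Run (13) along a program from $(\xi^*,\mathbf R^*)$, and call the resulting variables *formal*. Over all programs, the formal polynomials range over a finite set and the formal vector $\mathbf R$ stays bounded. During a word $w\in\mathcal T$, the formal polynomials equal those of $\omega^w$, and the formal vector $\mathbf R$ is within $2\eta$ of that of $\omega^w$.

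*Step 3: an initial point for every step size.* Let $\ell^\circ$ be the linear part of $\ell$. Write a point as $x^*+\varepsilon Y$, with $x^*\in\operatorname{aff}F$ and $Y$ orthogonal to $\operatorname{aff}F$. Then $y_\ell=\ell^\circ(Y)$. For non-idle $\ell$ put
$$\Delta_\ell=\big(\ell^\circ(Y)-P^*_\ell(\varepsilon)\big)/\varepsilon^{k_\ell}.$$
We claim that there is a finite sum $Y(\varepsilon)=\sum_{a\ge0}Y_a\varepsilon^a$ such that, as $\varepsilon\to0$:

- (i) $\Delta_\ell\to R^*_\ell$ if $R^*_\ell$ is finite;
- (ii) $\Delta_\ell\sim\pm c_\ell\varepsilon^{-a_\ell}$, with $c_\ell>0$ and $0.9<a_\ell<1$, if $R^*_\ell=\pm\infty$;
- (iii) for idle $\ell$, the sum $\ell^\circ(Y(\varepsilon))$ has a nonzero leading term with the almost sure sign of $\ell$.

Along a sequence of records converging to $\omega^*$, the vector $Y$ at time $0$ converges, because $\nu$ is confined. Along the same sequence $\Delta_\ell\to R_\ell^*$ and $\varepsilon\Delta_\ell\to0$, and eventually the idle walls have the required strict signs.

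Consider the semialgebraic set of tuples
$$\Big(\varepsilon,\ Y,\ \Big(\frac{\Delta_\ell}{1+|\Delta_\ell|}\Big)_\ell,\ (\varepsilon\Delta_\ell)_\ell\Big)$$
with $\varepsilon>0$ and these idle signs. By the curve selection lemma [3, Theorem 2.5.5], any point in its closure is the endpoint of a continuous semialgebraic curve in the set. Apply this to the limit just described. Near its endpoint the curve can be parameterized by $\varepsilon$. Then $Y(\varepsilon)$ is a convergent Puiseux series with nonnegative exponents. It satisfies (i)–(iii), except that we only know $0<a_\ell<1$.

Truncate the series beyond all the orders $k_\ell$ and all the leading exponents in (iii). Now replace every exponent $a$ by
$$\lfloor a\rfloor+(a-\lfloor a\rfloor)/10.$$
This map is strictly increasing and fixes the integers. Since $\ell^\circ$ is linear and $P_\ell^*$ has integer exponents, (i), (iii) and the leading coefficients in (ii) are preserved. The number $a_\ell$ becomes $1-(1-a_\ell)/10$. This proves the claim.

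Choose $\bar k$ so large that an error $O(\varepsilon^{\bar k-1})$ in $Y$ does not affect the asymptotics in (i)–(iii).

*Step 4: the true signs agree with the formal ones.* Start (1) at a point $x$ as in the statement, and follow a program for $m\le3\varepsilon^{-0.7}$ steps. With $P_m$ the formal polynomial of a non-idle wall, put $\Delta_m=(y_m-P_m(\varepsilon))/\varepsilon^{k_\ell}$. Equations (7) and (13) give exactly
$$\Delta_{m+1}=\lambda\Delta_m+d_m,$$
and $d_m$ is bounded. The following estimates are uniform over programs and initial points.

- If the remainder is finite and has formal value $R_m$, then $|\Delta_m-R_m|\le|\Delta_0-R_0|+O(\varepsilon m)=o(1)$.
- If the remainder is infinite, then $\Delta_m=\lambda^m\Delta_0+O(m)=(1+o(1))\Delta_0$ by (ii). So $\Delta_m$ keeps its sign and is $o(1/\varepsilon)$.
- For an idle wall, $g$ vanishes along all return words, so $y_m=\lambda^my_0$ keeps its sign.

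Consequently all the $y_{\ell,m}$ are bounded. Moreover, for small $\varepsilon$, the true sign vector during a word $w\in\mathcal T$ equals that of $\omega^w$ at every time that is not ambiguous. Here we use that the formal polynomials range over a finite set.

Every other transition has probability at least $\kappa$. By (14), a given pair $w_mc_m$ therefore has conditional probability at least $\kappa^{2\theta b}e^{-b(c(\nu)+h(\nu)+\theta)}$. Summing over $w_m\in\mathcal T$ gives at least $e^{-b(c(\nu)+C\theta)}$.

Use $\lceil n/b\rceil$ such pairs. Their total length is between $n$ and $3\varepsilon^{-0.7}$. By (14) and the bound on the corrections, (12) holds with $C\theta$ in place of $\theta$ and a sufficiently large $s$. The probability bound follows by multiplication. ∎

### B. Convergence of the controlled processes

*Proof of Proposition 15.* Attainability has two stability properties.

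First, costs add under concatenation, by the Markov property.

Second, suppose that $\psi_m\to\psi$ uniformly, $\psi$ is admissible, and $\psi_m$ is attainable at cost $a_m$. Then $\psi$ is attainable at cost $\limsup a_m$. Indeed, Lemma 16 leads from any point within $\delta'$ of $\psi(0)$ to within $\varepsilon$ of $\psi_m(0)$. This takes time at most $C(\delta'+\|\psi_m-\psi\|)+o(1)$ and costs at most $K_0$ per unit time. We then follow $\psi_m$. The delay causes a small uniform error, because speeds are bounded.

Now let $\nu$ be confined for $F$. Suppose that $\dot\psi=u(\nu)-\psi$ and $\psi([0,t])\subset F\cap\operatorname{int}D$. Fix $\theta$, and take $i,s,\bar k,Y$ from Lemma 17. Let $\Pi$ be the orthogonal projection onto $\operatorname{aff}F$. Repeat the following round until time $t$:

1. From the current point $X$, follow the walk of Lemma 16 to the state $i$ and to within $\varepsilon^{\bar k}$ of $\Pi X+\varepsilon Y(\varepsilon)$.
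2. Require (12) for the next $\lfloor\varepsilon^{-0.7}\rfloor$ steps.

The first steering walk has length at most $C(\delta'/\varepsilon+\varepsilon^{-0.6})$. Each later one has length $O(\varepsilon^{-0.6})$, because $r_F\le s\varepsilon$ at the end of a round. Hence
$$\varepsilon\Big\|\sum_{l\le m}(U(\Phi_l)-u(\nu))\Big\|\le\theta t+C\delta'+o(1)$$
throughout. Summation by parts bounds $\|X^\varepsilon-\psi\|$ by $2\theta t+C\delta'+o(1)$.

Choose $\theta$, and then $\delta'$, small. By induction over the rounds, the iterates stay in a compact subset of $\operatorname{int}D$ on which $\rho=\rho^F$. So both lemmas apply in every round. The whole event has probability at least
$$\exp\big(-[\,t(c(\nu)+\theta)+C\delta'+o(1)\,]/\varepsilon\big).$$
Thus $\psi$ is attainable at cost $t\,c(\nu)$.

Next let $\psi([0,t])\subset F$ have any constant control $u\in D\cap\operatorname{aff}F$. By Lemma 12, there are finite convex combinations of points $(u(\nu),c(\nu))$ that converge to $(u,\Lambda_F(u))$. Rapid alternation among the corresponding controls gives paths in $\operatorname{aff}F$ converging to $\psi$. They eventually lie in $F$, which is relatively open. So $\psi$ is attainable at cost $t\Lambda_F(u)$.

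If only $\psi((0,t))\subset F$, fix $z\in F\cap\operatorname{int}D$. The path $(1-a)\psi+az$ lies in $F$ for $0<a<1$. By convexity, its cost is at most $t\Lambda_F(u)+taK_0$. Letting $a\to0$ gives the same conclusion.

By concatenation, every elementary $\psi$ is attainable at cost $J(\psi)$. Formula (6) completes the proof. ∎

*Proof of Theorem 6.* The paths $X^\varepsilon$ lie in a fixed compact set of Lipschitz functions. By (2), all their limit points are admissible and start at $x$. By [4, Theorem 4.1.11], it suffices to show for each such $\varphi$ that
$$\lim_{\delta\downarrow0}\liminf_{\varepsilon\to0}\varepsilon\log\mathbb P(\|X^\varepsilon-\varphi\|<\delta)=\lim_{\delta\downarrow0}\limsup_{\varepsilon\to0}\varepsilon\log\mathbb P(\|X^\varepsilon-\varphi\|<\delta)=-I(\varphi).\tag{15}$$
For step kernels and generic initial points, this follows from Propositions 10 and 15.

In general, (A2) gives a step kernel $\rho^\eta$ whose values are values of $\rho$ and which satisfies $|\log\rho-\log\rho^\eta|\le\eta/\kappa$ on $\mathcal E$, at all points of $\operatorname{conv}U(\mathcal M)$ off its walls.

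For fixed $\varepsilon$, there are finitely many walks of length $\lceil T/\varepsilon\rceil$. By regularity, we can move $x^\varepsilon$ by at most $\varepsilon$ to a generic point while changing the probability of each walk by at most a factor of $2$. The trajectories move by at most $\varepsilon$. Replacing $\rho$ by $\rho^\eta$ then changes each probability by at most a factor of $e^{\eta\lceil T/\varepsilon\rceil/\kappa}$.

Both limits in (15) therefore lie within $\eta T/\kappa$ of $-I^\eta(\varphi)$, where $I^\eta=\int L^\eta$. So they coincide and equal $-\lim_{\eta\to0}I^\eta(\varphi)$. Applying this comparison on every subinterval gives $|L^\eta-L^{\eta'}|\le(\eta+\eta')/\kappa$ almost everywhere along $\varphi$. Hence the limit is $\int L(\varphi,\dot\varphi)\,dt$ with $L=\limsup_mL^{1/m}$. ∎

## V. Conclusions and Discussion

Theorem 6 gives a large deviations principle for normalized regret matching and fictitious play with exploration in every finite game. Corollary 9 gives their escape exponents, including from stable points at which several discontinuities meet. Proposition 8 shows that these exponents cannot in general be computed from the frozen random walk.

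The proof uses the affine form of the regret update (1) and flat discontinuity surfaces. It does not cover a general Lipschitz update, curved surfaces, or rules without exploration. On the walls, the local rate function is given by a limit and by the variational formula of Lemma 12. We do not claim a closed form there.

## VI. Appendix

*Proof of Lemma 16.* Take loops satisfying (3) on a compact neighborhood $Q'\subset\operatorname{int}D$ of $Q$.

*Coarse steering.* Let $z\in Q'$. A loop with average $\bar u$ changes $x-z$ to
$$\lambda^p(x-z)+\varepsilon p(\bar u-z)+O(\varepsilon^2).$$
Choose it by (3) with $v=z-x$. As long as $\|x-z\|\ge C\varepsilon$, the distance decreases by a fixed multiple of $\varepsilon$. We therefore come within $C\varepsilon$ of $z$ in at most $C\|x-z\|/\varepsilon$ steps.

*Fine steering.* Among the loops choose $w_0,\dots,w_d$ with affinely independent averages. The vectors $v_m=e(w_m)-e(w_0)$, $1\le m\le d$, converge to a basis as $\varepsilon\to0$. We use a variant of the Prouhet–Thue–Morse substitution. For loops $a,b$ of equal length $n$,
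$$e(a^qb^q)-e(b^qa^q)=\frac{(1-\lambda^{nq})^2}{1-\lambda^n}\,\big(e(b)-e(a)\big).\tag{16}$$
For bounded $n$ and $q\le2\varepsilon^{-1/2}$, the scalar factor is comparable to $\varepsilon q^2$.

For an integer $1\le t\le20\bar k$, write $t/20=j-f$ with $j\ge1$ an integer and $0\le f<1$. Starting from $(w_0,w_m)$, apply $(a,b)\mapsto(a^qb^q,b^qa^q)$ first $j-1$ times with $q=1$, and then once with $q=\lceil\varepsilon^{-f/2}\rceil$. We obtain two loops of equal length $O(\varepsilon^{-1/2})$. By (16), their values of $e$ differ by $v_m$ times a scalar whose absolute value is comparable to $\varepsilon^{t/20}$. Call either ordering of this pair a *switch* of level $t$ and direction $m$.

For every $t$, $m$ and ordering, take $\lceil\varepsilon^{-0.1}\rceil$ switches. Concatenate all their first loops, and append a fixed walk from $o$ to $i'$. The resulting walk $w$ has length $O(\varepsilon^{-0.6})$.

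Flipping a switch means replacing its first loop by its second. Flips preserve lengths, so their effects on $e(w)$ add. Each effect is the difference above times a power of $\lambda$ that lies in $[1/2,1]$ for small $\varepsilon$.

Suppose the error in the coordinate along $v_m$ is $O(\varepsilon^{(t-1)/20})$. The switches of level $t$ with the appropriate sign have total size at least a constant times $\varepsilon^{(t-2)/20}$, which exceeds this error. Flipping them one at a time reduces it to $O(\varepsilon^{t/20})$. By induction on $t$, any prescribed bounded change of $e(w)$ can be produced with error $O(\varepsilon^{\bar k})$.

Finally, let $z$ be the point that $w$ carries to $x'$. Then $\|z-x'\|=O(\varepsilon^{0.4})$, so $z\in Q'$. Walk from $i$ to $o$, steer to within $C\varepsilon$ of $z$, and follow $w$ with suitable flips. The final error is $O(\varepsilon^{\bar k+1})$, and the length is as claimed. ∎

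*Proof of Proposition 5.* If $x+\beta\notin D$, there is no competitor in (4) for small $\theta$. Otherwise $y(t)=t\beta$ gives $L\le K_0$. If $x'\in F(x)$, the substitution $y(t)\mapsto y(t)+t(x-x')$ shows that $L(x,\beta)$ depends only on $F(x)$ and $x+\beta$. It is lower semicontinuous in $\beta$, and hence Borel measurable.

For $h>0$ put $h'=e^h-1$. The formula
$$\psi(t)=x+e^{-t}h'\,y\big((e^t-1)/h'\big)$$
gives a bijection between piecewise linear $y$ on $[0,1]$ with $y(0)=0$, $x+\dot y\in D$, and elementary paths from $x$ on $[0,h]$. At corresponding times, $\psi+\dot\psi=x+\dot y$. For small $h$ we also have $F(\psi)=F_x(y)$. Therefore, uniformly in $y$,
$$\psi(h)=x+hy(1)+O(h^2),\qquad J(\psi)=h\int_0^1\Lambda_{F_x(y)}(x+\dot y)\,dt+O(h^2).\tag{17}$$

Let $\hat J(\varphi)$ be the right side of (6), and fix $\theta>0$. Let $t$ be a point of differentiability of $\varphi$ and a Lebesgue point of $L(\varphi,\dot\varphi)$. By (17), for all small $h$ there is an elementary path on $[t,t+h]$ from $\varphi(t)$ to within $\theta h$ of $\varphi(t+h)$, with cost at most $\int_t^{t+h}L(\varphi,\dot\varphi)+\theta h$. Vitali's covering theorem gives finitely many disjoint such intervals, each of length at most $\theta$, that cover all but measure $\theta$ of $[0,T]$. Lemma 13(b) applies with $\delta,\gamma\le C\theta$. Letting $\theta\to0$ gives $\hat J\le I$.

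Conversely, take elementary paths $\psi_m\to\varphi$ with $J(\psi_m)\to\hat J(\varphi)$. Along a subsequence, their running costs converge weak-$*$ in $L^\infty$ to some $f$. Let $t$ be a point of differentiability of $\varphi$ and a Lebesgue point of $f$.

Join $\varphi(t)$ to $\psi_m(t)$ by Lemma 13(a), and then follow $\psi_m$ until total time $h$ has passed. As $m\to\infty$, the endpoint tends to $\varphi(t+h)$ and the cost tends to $\int_t^{t+h}f$. Using (17) and letting $h\to0$, we obtain $L(\varphi(t),\dot\varphi(t))\le f(t)$. Integration gives $I\le\hat J$. ∎

*Proof of Proposition 8.* (a) Let $\mathcal M=\{-1,0,1\}$, $U(j)=j$ and $X_0=1/2$. Let every row of $\rho_x$ be $(1/4,1/4,1/2)$ if $x\ne0$, and $(\gamma/2,1-\gamma,\gamma/2)$ if $x=0$. Put $t_0=\log(3/2)$, take $T>t_0$, and let $\varphi(t)=(\tfrac32e^{-t}-1)^+$.

For transcendental $\varepsilon$, the iterates never equal $0$, so the noise is i.i.d. By Theorem 6 for a constant kernel and Remark 7, the cost of $\varphi$ along such step sizes is
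$$t_0\log4+(T-t_0)c_0,\qquad c_0=-\log\big(\tfrac14+\tfrac1{\sqrt2}\big)>0.$$
If instead $(1-\varepsilon)^n=2/3$, then $n$ consecutive values $-1$ lead exactly to $0$. Subsequent values $0$ keep the iterate there. Along these step sizes the cost is at most $t_0\log4-(T-t_0)\log(1-\gamma)$. This is strictly smaller for small $\gamma$, so the two limits in (15) differ.

(b) Let $q=2^k$. Define $t_1,\dots,t_q\in\{\pm1\}$ by the polynomial identity
$$\sum_{n=1}^qt_n\lambda^{q-n}=-\zeta,\qquad \zeta=\prod_{m=0}^{k-1}(1-\lambda^{2^m}).$$
Then $0<\zeta=O(\varepsilon^k)$. Take $\mathcal M=\{1,\dots,2q,*\}$, with $U(n)=t_n$ and $U(q+n)=-t_n$ for $n\le q$, and $U(*)=1$.

Each state has a preferred successor, which is chosen with probability $1-\gamma$. The remaining probability is spread evenly over the other states. The preferred successor of $n$ is $n+1$ modulo $2q$, except that it is $*$ when $n=2q$ and $x\le0$, or when $n=q$ and $x>0$. The preferred successor of $*$ is $*$.

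Write $y=x/\varepsilon$. Passing from state $2q$ to state $q$ maps $y$ to $\lambda^qy-\zeta$. The second half of the cycle maps $y$ to $\lambda^qy+\zeta$. So there is an attracting periodic orbit with $y=\zeta/(1+\lambda^q)>0$ at state $2q$ and the opposite value at state $q$. From a regular point close enough to this orbit, preferred moves follow the cycle forever and keep $X_n=O(\varepsilon)$. By Theorem 6, the constant path $0$ costs at most $-T\log(1-\gamma)$.

In the frozen recursion, the first half of the cycle maps $y$ to $y$. If instead we replace $U(q)$ by $U(q)+\zeta$ in (1), it maps $y$ to $\lambda^qy$. In both cases a positive value at state $2q$ is still positive at state $q$. So any $3q$ consecutive preferred moves end in $*$.

Let $N=\lfloor T/\varepsilon\rfloor$. For small $\delta$, summing the recursion shows that $\|X^\varepsilon\|<\delta$ forces $\sum_{n\le N}U(\Phi_n)\le N/4$. At least $N/3$ of these states then differ from $*$. Hence at least $N/(9q)-1$ moves are not preferred. This has probability at most $2^N\gamma^{N/(9q)-1}$. A sufficiently small $\gamma$ gives all the claims. ∎

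*Proof of Corollary 9.* The argument is the standard one of [11, Chapter 4]. Lemma 13(a) also holds with $I$ as the cost, since $L\le K_0$ along admissible paths. Because $G=\operatorname{int}\bar G$, a path that reaches $\partial G$ can be continued out of $\bar G$ in arbitrarily small time and at arbitrarily small cost. Theorem 6 therefore places all limit points of $\varepsilon\log\mathbb P(\tau^\varepsilon\le T)$ between $-W(T-)$ and $-W(T)$.

For the exit time, note that points reachable from regular points are regular. By compactness, the bounds of Theorem 6 used below are uniform over regular initial points in compact subsets of $\bar G$. Also, $I$ is lower semicontinuous on admissible paths with a free initial point, by (6) and uniform approximation.

Let $B_r$ be the open ball of small radius $r$ about $x$. There are $T_0,a>0$ such that every path staying in $\bar G\setminus B_r$ for time $T_0$ costs at least $a$. Otherwise compactness would give a zero-cost path staying there forever.

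From every point of $\bar G$ there is a zero-cost path on $[0,T_0]$, since a good rate function attains the value $0$. It either leaves $\bar G$ or enters $B_r$. In the second case, continue it to $x$ and then along a nearly optimal path out of $\bar G$. Thus, for some $T_1$, the probability of exit by time $T_1$ is uniformly at least $e^{-(V+Cr)/\varepsilon}$. The Markov property gives $\limsup\varepsilon\log\mathbb E\tau^\varepsilon\le V+Cr$.

For the reverse bound, choose $T_2$ so that staying in $\bar G\setminus B_r$ for time $T_2$ costs at least $V$. Consider the last iterate in $\bar B_{2r}$ before exit. From that step, the path either leaves $G$ within time $T_2$ or stays in $\bar G\setminus B_r$ for time $T_2$. Both alternatives are closed sets of paths, with cost at least $V-Cr$ when started in $\bar B_{2r}$. A union bound over the possible steps gives, for small $\varepsilon$ and all $t$,
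$$\mathbb P(\tau^\varepsilon\le t)\le(t/\varepsilon+1)\,e^{-(V-Cr)/\varepsilon}.$$
Also, $\tau^\varepsilon$ is bounded away from zero, because speeds are bounded. Hence $\liminf\varepsilon\log\mathbb E\tau^\varepsilon\ge V-Cr$. Let $r\to0$. ∎
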